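# On the order of the trials in Bernoulli stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stopping problem on independent Bernoulli trials in which the reward depends on the rank of the chosen success, counted from the end. We ask when one ordering of the trials is better than another. If only the ranking of the success probabilities is prescribed, the answer is the *middle order* on permutations, which lies between the weak and Bruhat orders. A rearrangement never lowers the optimal probability of selecting the last success if and only if it moves upwards in this order. In that case it never lowers the value of any rank-dependent game, with one choice or several. For finitely many trials with given probabilities, dominance in all these games is equivalent to the nonnegativity of a matrix intertwining the two chains of success epochs. If consecutive odds differ by a factor of at least $\kappa=2.336\ldots$, this dominance is again exactly the middle order. No smaller constant has this property for every number of trials.

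## 1. Introduction

A player watches $n$ independent Bernoulli trials, may stop at one of the successes, and is paid according to the number of successes that follow. Before play begins, the trials are placed in some order. The order has no effect on the total number of successes, but it does affect what the player knows about the number still to come.

To be precise, let $X_1,\ldots,X_n$ be independent Bernoulli variables whose *profile* $p$ of success probabilities satisfies
$$1>p_1\ge p_2\ge\cdots\ge p_n>0.$$
Write $q_i:=1-p_i$ and $r_i:=p_i/q_i$, and let $N:=\sum_iX_i$. A *schedule* is a permutation $\sigma=(\sigma_1,\ldots,\sigma_n)$ listing the labels in the order of observation. The player knows $p$ and $\sigma$.

In the *single-choice problem* with reward $w=(w_0,\ldots,w_n)$, the player receives $w_m$ for stopping at the $m$th last success and $w_0$ for never stopping. This is a Bernoulli stopping problem in the sense of Derbazi [9], with
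$$f_k=\mathbb E\,w_{1+X_{\sigma_{k+1}}+\cdots+X_{\sigma_n}},\qquad f_\infty=w_0 .$$
The *last-success problem* has $w_1=1$ and all other rewards zero. We denote its value by $v(\sigma;p)$.

More generally, a *rank game* consists of a finite set of actions and a real payoff function $W$. The player chooses an action $a_0$ before the first trial and an action $a_s$ upon seeing the $s$th success, and finally receives $W(a_0,\ldots,a_N)$. This covers any number of choices and any payoff depending on the ranks of the chosen successes. The value $V(\sigma;p,W)$ is not increased by randomisation. It is a maximum of finitely many polynomials in $p$, so it extends continuously to $[0,1]^n$. We say that $\sigma$ *dominates* $\tau$ *at* $p$ if
$$V(\sigma;p,W)\ge V(\tau;p,W)\quad\text{for every rank game.}$$

For a fixed schedule, the last-success problem was solved by Bruss [5]. The $m$th last success and intervals of ranks were treated in [7, 18, 20], and Derbazi [9] approached these problems through the total positivity of the chain of success epochs. Less is known about comparing different sequences of trials. Bruss [6] studied how the last-success value reflects monotonicity of the success probabilities. Matsui and Ano [17, Lemma 3.3] proved that subdividing a trial cannot improve the chance of catching the last success with several choices; see also [2]. Their imitation argument merges successes, so it does not preserve ranks in general. The choice of order has also been studied when the reward is the observed value itself [1, 13, 15].

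Our aim is to determine when one schedule dominates another. To my knowledge, this question has not been considered before. The answer involves the inversion sequence
$$c_i(\sigma):=\#\{j<i:\ j\text{ comes after }i\text{ in }\sigma\}.$$
Thus $c_i$ counts the higher-ranked trials still to come when trial $i$ is performed. The map $\sigma\mapsto(c_1,\ldots,c_n)$ is a bijection onto $\prod_i\{0,\ldots,i-1\}$. The *middle order* of Bouvel, Ferrari and Tenner [4] is defined by
$$\tau\le\sigma\quad\Longleftrightarrow\quad c_i(\tau)\le c_i(\sigma)\ \text{ for all } i.$$
It was introduced for combinatorial reasons, as a distributive lattice between the weak order and the Bruhat order.

We prove that $\sigma$ dominates $\tau$ at every profile exactly when $\tau\le\sigma$. Moreover, the last-success problem alone detects every failure of this relation. At a particular profile there may be further dominance relations, and we give a finite test for them. They disappear when $r_i\ge\kappa r_{i+1}$ for all $i$, where the best constant valid for all $n$ is $\kappa=2.336\ldots$. Its reciprocal is the smallest positive zero of
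$$F(x):=\sum_{l\ge0}(-1)^l(l+1)x^{l(l-1)/2}=-1+3x-4x^3+5x^6-\cdots. \tag{1}$$

Section 2 introduces a transfer matrix between two schedules and characterises dominance at a given profile. Section 3 identifies the middle order, extends the identification to summable infinite profiles with bounded payoffs, and determines $\kappa$. Section 4 treats exchanges of two trials, a class of dependent trials, and random schedules.

## 2. Transformations Between Schedules

Throughout this section $p$ is fixed. For a set $A$ of labels, let
$$\varphi_A(z):=\prod_{a\in A}(q_a+p_az).$$
A *tail* of $\sigma$ is a set $T_k(\sigma):=\{\sigma_{n-k+1},\ldots,\sigma_n\}$, where $0\le k\le n$. The polynomial $\varphi^\sigma_k:=\varphi_{T_k(\sigma)}$ has degree $k$, so these polynomials form a basis of the polynomials of degree at most $n$.

**Definition 1 (Transfer matrix).** The transfer matrix of the pair $(\sigma,\tau)$ is the matrix $C$ determined by
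$$\varphi^\tau_j=\sum_{k=0}^nC(j,k)\,\varphi^\sigma_k,\qquad 0\le j\le n. \tag{2}$$

This matrix is lower triangular, and setting $z=1$ shows that its rows sum to one. Since $\varphi_n^\tau=\varphi_n^\sigma$, we have $C(n,k)=\mathbf 1\{k=n\}$.

Put $y_i:=1/r_i$, so that $y_1\le\cdots\le y_n$. For sets of labels $A$ and $B$, let $D(A,B)$ be the coefficient of $1/z$ in the expansion at infinity of $\prod_{b\in B}(z+y_b)/\prod_{a\in A}(z+y_a)$. Substituting $t=1/z$ gives
$$D(A,B)=[t^{|B|-|A|+1}]\ \frac{\prod_{b\in B}(1+y_bt)}{\prod_{a\in A}(1+y_at)}, \tag{3}$$
where $[t^d]$ extracts the coefficient of $t^d$. The next lemma is a form of Newton's interpolation formula; compare [11, Lemma 3.2].

**Lemma 2.** *For $k<n$, the entry $C(j,k)$ is a positive multiple of $D(T_{k+1}(\sigma),T_j(\tau))$. Hence $C$ is entrywise nonnegative if and only if $D(A,B)\ge0$ for every nonempty tail $A$ of $\sigma$ and every tail $B$ of $\tau$.*

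*Proof.* Divide (2) by $\varphi^\sigma_{k+1}$ and compare coefficients of $1/z$ at infinity. The ratio $\varphi^\sigma_l/\varphi^\sigma_{k+1}$ is a polynomial for $l>k$ and is $O(z^{-2})$ for $l<k$. For $l=k$ its coefficient of $1/z$ is positive. ∎

**Lemma 3.** *If every label in $A\setminus B$ is smaller than every label in $B\setminus A$, then $D(A,B)\ge0$.*

*Proof.* Common factors cancel, so we may assume that $A$ and $B$ are disjoint. Choose a real $\eta$ with $y_a\le\eta\le y_b$ for all $a\in A$ and $b\in B$. The coefficient of $1/z$ is an integral over a large circle, so it is unchanged when every $y_l$ is replaced by $y_l-\eta$. After this replacement, all the factors $1+y_bt$ and $(1+y_at)^{-1}$ in (3) have nonnegative Taylor coefficients. ∎

**Lemma 4.** *Let $j<i$. Suppose that $j$ precedes $i$ in $\tau$ and that every label placed between them exceeds $j$. If $\sigma$ is obtained by exchanging $i$ and $j$, then the transfer matrix of $(\sigma,\tau)$ is nonnegative.*

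*Proof.* Let $A$ be a nonempty tail of $\sigma$ and $B$ a tail of $\tau$. If $|B|<|A|$, then (3) equals $0$ or $1$.

Otherwise $A$ is contained in $T_{|B|}(\sigma)$, which is either $B$ or $B$ with $i$ replaced by $j$. Thus $A\setminus B\subseteq\{j\}$. If $A\setminus B$ is empty, Lemma 3 applies at once. If $A\setminus B=\{j\}$, then $A$ contains every trial that follows both exchanged positions, and $B$ contains only trials that follow $j$ in $\tau$. Each label of $B\setminus A$ is then either $i$ or a label placed between $j$ and $i$, so Lemma 3 applies again. ∎

### 2.1 Intertwining the chains of success epochs

We use the embedded chain of [9], recording each success epoch by the number of trials left. Let $M_0:=n$, and for $1\le s\le N$ let $M_s$ be the number of trials remaining after the $s$th success. Under $\sigma$ this is a Markov chain with transition matrix
$$P^\sigma(k,l)=q_{\sigma_{n-k+1}}\cdots q_{\sigma_{n-l-1}}\,p_{\sigma_{n-l}},\qquad 0\le l<k\le n,$$
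all other entries being zero. From state $k$ the chain terminates with probability $\varphi^\sigma_k(0)$.

Conditioning on the first success among the last $k$ trials gives
$$\frac{\varphi_k^\sigma(z)-\varphi_k^\sigma(0)}{z}=\sum_lP^\sigma(k,l)\,\varphi_l^\sigma(z).$$
The matrices $P^\sigma$ therefore represent a single linear operator in different bases. Applying this operator to (2), we obtain
$$P^\tau C=CP^\sigma. \tag{4}$$

**Definition 5 (Simulation).** The schedule $\sigma$ *simulates* $\tau$ if an observer of the chain $M$ under $\sigma$ can produce $M'_0,\ldots,M'_N$ with the following properties. Each $M'_s$ depends only on $M_0,\ldots,M_s$ and independent randomisation. The whole sequence, including its length, has the law of the chain under $\tau$.

A simulation neither creates nor loses successes, so it preserves all ranks. The next result is in the spirit of Blackwell's comparison of experiments [3]. Its coupling is the construction of Diaconis and Fill [10] for intertwined chains. Nonnegative changes of basis play a similar role in comparing representations of phase-type distributions [8, 19].

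**Theorem 6.** *For a profile $p$ and schedules $\sigma,\tau$, the following are equivalent.*

*(i) For every nonnegative reward $(w_0,\ldots,w_n)$, the single-choice value under $\sigma$ is at least that under $\tau$.*

*(ii) The transfer matrix of $(\sigma,\tau)$ is nonnegative.*

*(iii) $\sigma$ simulates $\tau$.*

*(iv) $\sigma$ dominates $\tau$ at $p$.*

*Proof.* (i)⇒(ii). Adding a constant to all of $w_0,\ldots,w_n$ adds it to both values, so (i) holds for all real rewards. Suppose that $C(j,k)<0$, which forces $j<n$. Define a linear functional $L$ by $L(\varphi^\sigma_l)=-\mathbf 1\{l=k\}$, and put
$$w_0=0,\qquad w_m=L(z^{m-1})\quad(1\le m\le n).$$
Stopping at a success when the set $A$ of trials remains has conditional expected reward $L(\varphi_A)$. Under $\sigma$ this is never positive, so the value is zero. Under $\tau$, consider the rule that stops at trial $\tau_{n-j}$ if it succeeds and otherwise never stops. It earns $-p_{\tau_{n-j}}C(j,k)>0$, a contradiction.

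(ii)⇒(iii). Put $M'_0=n$. If $M'_s=j$ and the observed chain moves to $M_{s+1}=l$, choose $M'_{s+1}=j'$ with probability
$$\frac{P^\tau(j,j')\,C(j',l)}{(P^\tau C)(j,l)}. \tag{5}$$
Choose arbitrarily if the denominator vanishes. For a path $j_0=n,j_1,j_2,\ldots$, write $\Pi_s:=\prod_{u=1}^sP^\tau(j_{u-1},j_u)$. We claim that
$$\mathbb P(N\ge s,\ M'_1=j_1,\ldots,M'_s=j_s,\ M_s=k)=\Pi_s\,C(j_s,k). \tag{6}$$

For $s=0$ this follows from the form of the last row of $C$. Assume (6) for $s$. By the Markov property and (4), the probability of this simulated path together with a further success at state $l$ is
$$\Pi_s\,(CP^\sigma)(j_s,l)=\Pi_s\,(P^\tau C)(j_s,l).$$
Multiplying by (5) gives (6) for $s+1$. When the denominator in (5) vanishes, both sides of the required identity are zero.

Now multiply (6) by the termination probability $\varphi^\sigma_k(0)$ and sum over $k$. By (2),
$$\mathbb P(N=s,\ M'_1=j_1,\ldots,M'_s=j_s)=\Pi_s\,\varphi^\tau_{j_s}(0).$$
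This is the law of the chain under $\tau$.

(iii)⇒(iv). At the $s$th success, all observations so far are determined by the success epochs so far. Apply an optimal strategy for $\tau$ to the simulated epochs. This is a randomised strategy for $\sigma$ with the same law of $(a_0,\ldots,a_N)$.

(iv)⇒(i). Single-choice problems are rank games. ∎

## 3. Dominance and the Middle Order

### 3.1 Dominance at every profile

The odds theorem [5] states that, in the last-success problem, some rule of the form "stop at the first success among the last $l$ trials" is optimal. Such a rule wins precisely when those trials contain exactly one success. Hence
$$v(\sigma;p)=\max_{0\le l\le n}\,[z]\,\varphi^\sigma_l(z). \tag{7}$$

**Theorem 7.** *For schedules $\sigma$ and $\tau$, the following are equivalent.*

*(i) $\tau\le\sigma$ in the middle order.*

*(ii) $\sigma$ dominates $\tau$ at every profile.*

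*(iii) $v(\sigma;p)\ge v(\tau;p)$ for every profile $p$.*

*Proof.* (i)⇒(ii). Dominance is transitive, so it suffices to treat an increase of one coordinate $c_i$ by one. Suppose that $c_i(\tau)<i-1$. Among the labels smaller than $i$ that precede $i$, let $j$ be the one placed closest to $i$. All labels placed between $j$ and $i$ then exceed $i$.

Exchanging $i$ and $j$ raises $c_i$ by one. It leaves $c_l$ unchanged for $l>i$, because both exchanged labels are smaller than $l$. It also leaves $c_l$ unchanged for $l<i$, because the relative order of $1,\ldots,i-1$ is preserved. By Lemma 4 and Theorem 6, the new schedule dominates the old one.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $c_i(\sigma)<c_i(\tau)=:k$. Choose $\theta$ with $1/(k+1)<\theta<1/k$, and let
$$b_l:=l\theta(1-\theta)^{l-1},\qquad l\ge0.$$
Since $b_{l+1}/b_l=(l+1)(1-\theta)/l$ for $l\ge1$, this sequence has its unique maximum at $l=k$. Take
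$$p_1=\cdots=p_{i-1}=\theta,\qquad p_i=\theta/2,\qquad p_{i+1}=\cdots=p_n=\varepsilon,$$
and first evaluate (7) at $\varepsilon=0$.

The trials following $i$ in $\tau$ form a tail that contributes $b_k$. A tail of $\sigma$ not containing $i$ contributes $b_l$ for some $l\le c_i(\sigma)<k$. Because
$$q_i+p_iz=\tfrac12+\tfrac12(1-\theta+\theta z),$$
a tail containing $i$ contributes $(b_l+b_{l+1})/2$ for some $l$. Every tail of $\sigma$ therefore contributes strictly less than $b_k$. By continuity, $v(\sigma;p)<v(\tau;p)$ for small $\varepsilon>0$. ∎

By continuity, the theorem is unchanged if only strictly decreasing profiles are admitted.

### 3.2 Infinitely many trials

Now let $1>p_1\ge p_2\ge\cdots>0$ with $\sum_ip_i<\infty$, so that $N$ is finite almost surely. A schedule is an enumeration of $\mathbb N$. The numbers $c_i$ and the middle order are defined as before, and values are suprema over strategies.

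**Corollary 8.** *Theorem 7 holds for summable infinite profiles and rank games with bounded payoff.*

*Proof.* Let $\sigma^{(n)}$ be the restriction of $\sigma$ to the labels $1,\ldots,n$. Its inversion sequence is $(c_1(\sigma),\ldots,c_n(\sigma))$. A strategy for either of $\sigma$ and $\sigma^{(n)}$ yields a strategy for the other with the same payoff whenever all trials with labels above $n$ fail. Consequently,
$$\big|V(\sigma;p,W)-V(\sigma^{(n)};(p_1,\ldots,p_n),W)\big|\le2\sup|W|\sum_{j>n}p_j. \tag{8}$$
Letting $n\to\infty$ proves (i)⇒(ii), and (ii)⇒(iii) is again immediate.

If $c_i(\sigma)<c_i(\tau)$, Theorem 7 gives $p_1,\ldots,p_i$ for which $\sigma^{(i)}$ has a strictly smaller last-success value than $\tau^{(i)}$. By (8), the strict inequality persists when the remaining probabilities have a small enough sum. ∎

### 3.3 Dominance at a single profile

We return to finitely many trials. At a given profile, dominance can hold outside the middle order.

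**Example 9.** Take $p=(\frac12,\frac13,\frac14,\frac15)$, so that $y=(1,2,3,4)$. Let $\sigma=(3,2,4,1)$ and $\tau=(1,4,2,3)$. Then $c_4(\sigma)=1<2=c_4(\tau)$. Nevertheless $\sigma$ dominates $\tau$ at $p$ by Theorem 6, because
$$\begin{aligned}
z+3&=(z+1)+2,\\
(z+3)(z+2)&=(z+1)(z+4)+2,\\
(z+3)(z+2)(z+4)&=(z+1)(z+4)(z+2)+2(z+1)(z+4)+2(z+1)+6.
\end{aligned}$$

We now determine how far apart the odds must be to exclude such examples. For $0<x\le4/9$, the derivative of the series (1) is alternating with first term $3$. The ratios of the absolute values of successive terms are $\frac{l+2}{l-1}x^l\le4x^2<1$, where $l\ge2$. Hence $F$ is strictly increasing on $[0,4/9]$. Since $F(0.428)<0<F(0.429)$, it has a unique zero $\rho$ there. We set
$$\kappa:=1/\rho,\qquad\text{so that}\qquad \rho=0.42807\ldots,\quad\kappa=2.336\ldots.$$

The series $F$ enters through the following extremal problem. We write $e_d$ for the elementary symmetric function of degree $d$, with $e_0=1$ and $e_d=0$ for $d<0$.

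**Lemma 10.** *Let $0<x\le4/9$, and suppose that $0\le\varepsilon_j\le x^j$ and $0\le\lambda_j\le\mu_j\le x^j$ for all $j\ge1$. For $0<|t|<1$, write*
$$G(t):=\frac1{1+t}\prod_{j\ge1}\Big(1+\frac{\varepsilon_j}t\Big)\frac{1+\mu_jt}{1+\lambda_jt}=\sum_{d\in\mathbb Z}\gamma_dt^d .$$

*(i) For every $d\ge0$, we have $\gamma_{-d}\ge e_d(\varepsilon)/10$.*

*(ii) We have $\gamma_1\le F(x)/\prod_{j\ge1}(1-x^j)$. Equality holds if $\varepsilon_j=\mu_j=x^j$ and $\lambda_j=0$ for all $j$. The inequality is strict if some $\mu_j$ is zero.*

*Proof.* The product converges uniformly on $|t|=1/2$, and uniformly over the admissible parameters. Each $\gamma_d$ is therefore continuous under coordinatewise convergence of the parameters. Note also that $\sum_{j\ge1}x^j\le4/5$.

(i) Define $\xi_l$ by
$$\sum_{l\ge0}\xi_lt^l=\frac1{1-t}\prod_{j\ge1}\frac{1-\mu_jt}{1-\lambda_jt}.$$
The $j$th factor of the product is $1-h_j(t)$, where $h_j(t)=(\mu_j-\lambda_j)t/(1-\lambda_jt)$. The coefficients of $h_j$ are nonnegative and their sum is at most $\mu_j$. If a power series has all its coefficients in $[1-s,1]$, with $s\le1$, then its product with $1-h_j$ has all its coefficients in $[1-s-\mu_j,1]$. Starting from $1/(1-t)$ and using $\sum_j\mu_j\le4/5$, we obtain $0\le\xi_l\le1$. Moreover $\xi_0=1$, and
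$$\gamma_d=\sum_{l\ge0}(-1)^l\xi_l\,e_{l-d}(\varepsilon). \tag{9}$$
For nonnegative variables, $e_{l+d}\le e_le_d$ and $e_l\le e_1^l/l!$. Hence, for $d\ge0$,
$$\gamma_{-d}\ge e_d(\varepsilon)\Big(1-\sum_{l\text{ odd}}e_l(\varepsilon)\Big)\ge e_d(\varepsilon)\big(1-\sinh\tfrac45\big)\ge\frac{e_d(\varepsilon)}{10}.$$

(ii) We move the parameters to their extreme values in three stages. Within each stage we change one coordinate at a time and then pass to the limit.

First, replacing $\lambda_j$ by zero multiplies $G$ by $1+\lambda_jt$. This adds $\lambda_j\gamma_0\ge0$ to $\gamma_1$.

Next, raising $\mu_j$ to $x^j$ adds $(x^j-\mu_j)\gamma_0$ to $\gamma_1$, where $\gamma_0$ is evaluated with $\mu_j=0$. By (i), the increase is at least $(x^j-\mu_j)/10$. This accounts for the assertion about strictness.

Finally, raising $\varepsilon_j$ to $x^j$ adds $(x^j-\varepsilon_j)\gamma_2$, where $\gamma_2$ is evaluated with $\varepsilon_j=0$. As all the $\lambda_j$ now vanish, $\xi_{2m}-\xi_{2m+1}=e_{2m+1}(\mu)\ge0$. Also $e_{2m+1}(\varepsilon)\le e_1(\varepsilon)e_{2m}(\varepsilon)\le e_{2m}(\varepsilon)$. Thus (9) gives
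$$\gamma_2=\sum_{m\ge0}\big(\xi_{2m+2}\,e_{2m}(\varepsilon)-\xi_{2m+3}\,e_{2m+1}(\varepsilon)\big)\ge0.$$

It remains to evaluate $\gamma_1$ at the extreme parameters. Jacobi's triple product identity reads
$$\prod_{j\ge1}(1-x^j)(1+x^{j-1}t)(1+x^j/t)=\sum_{m\in\mathbb Z}x^{m(m-1)/2}t^m.$$
At the extreme parameters it gives
$$G(t)\prod_{j\ge1}(1-x^j)=\frac1{(1+t)^2}\sum_{m\in\mathbb Z}x^{m(m-1)/2}t^m .$$
Expand $(1+t)^{-2}=\sum_{l\ge0}(-1)^l(l+1)t^l$. The coefficient of $t$ comes from the terms with $m=1-l$, and equals $F(x)$. ∎

**Theorem 11.**

*(i) Suppose that $r_l\ge\kappa r_{l+1}$ for $1\le l<n$. Then $\sigma$ dominates $\tau$ at $p$ if and only if $\tau\le\sigma$.*

*(ii) For every $K<\kappa$, there exist $n$, a profile with $r_l\ge Kr_{l+1}$ for $1\le l<n$, and schedules $\tau\not\le\sigma$ such that $\sigma$ dominates $\tau$ at this profile.*

*Proof.* For $1\le k<i\le n$, consider the schedules
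$$\begin{aligned}
\sigma^*&=(n,\ldots,i+1,\ \ i-1,\ldots,k,\ \ i,\ \ k-1,\ldots,1),\\
\tau^*&=(1,\ldots,i-k-1,\ \ i,\ \ i-k,\ldots,i-1,\ \ i+1,\ldots,n),
\end{aligned}$$
in which some runs may be empty. We have $c_i(\sigma^*)=k-1$ and $c_i(\tau^*)=k$, so $\tau^*\not\le\sigma^*$. For $l\ne i$, we have $c_l(\sigma^*)=l-1$ and $c_l(\tau^*)=0$.

(i) One implication is contained in Theorem 7. For the other, suppose that $\sigma$ dominates $\tau$ at $p$ while $c_i(\sigma)<c_i(\tau)=:k$. Then $\sigma\le\sigma^*$ and $\tau^*\le\tau$. By Theorem 7 and transitivity, $\sigma^*$ dominates $\tau^*$ at $p$. Theorem 6 and Lemma 2 now give $D(A,B)\ge0$ for the tails
$$A=\{1,\ldots,k-1\}\cup\{i\},\qquad B=\{i-k,\ldots,n\}\setminus\{i\}.$$
Here $|B|-|A|+1=n-i+1$. With $u:=\min(k,i-k)$, we have
$$A\setminus B=\{1,\ldots,u-1\}\cup\{i\},\qquad B\setminus A=\{i-u,\ldots,n\}\setminus\{i\}.$$

Since (3) is homogeneous in $y$, we may rescale so that $y_i=1$. Put
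$$\varepsilon_j=1/y_{i+j}\ \ (j\le n-i),\qquad\mu_j=y_{i-j}\ \ (j\le u),\qquad\lambda_j=y_j\ \ (j<u),$$
and set all other parameters to zero. The separation of the odds makes these parameters admissible in Lemma 10 with $x=\rho$.

Writing $1+y_{i+j}t=y_{i+j}\,t\,(1+\varepsilon_j/t)$ in (3) shows that $D(A,B)$ is a positive multiple of $\gamma_1$. As $\mu_{u+1}=0$ and $F(\rho)=0$, Lemma 10(ii) gives $\gamma_1<0$. This is a contradiction.

(ii) Choose $x\in(\rho,4/9]$ with $1/x\ge K$, and let
$$G_m(t):=\frac1{1+t}\prod_{j=1}^m\Big(1+\frac{x^j}t\Big)\prod_{j\ge1}(1+x^jt).$$
By Lemma 10(ii) and continuity, $[t]G_m$ tends to $F(x)/\prod_j(1-x^j)>0$ as $m\to\infty$. Fix $m$ with $[t]G_m>0$. Together with Lemma 10(i), this gives
$$[t^d]G_m>0\qquad\text{for }-m\le d\le1. \tag{10}$$

Take $i=2k$, $n=2k+m$ and $y_l=x^{2k-l}$, so that $r_l/r_{l+1}=1/x$. We show that, for large $k$, every nonempty tail $A$ of $\sigma^*$ and every tail $B$ of $\tau^*$ satisfy $D(A,B)\ge0$.

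If $A$ is an initial interval of $\{1,\ldots,n\}$, or $B$ is a final interval (possibly empty), this follows from Lemma 3. In all remaining cases,
$$A=\{1,\ldots,k-1+\alpha\}\cup\{2k\},\qquad B=\{k+\beta,\ldots,n\}\setminus\{2k\},$$
with $0\le\alpha,\beta\le k-1$. Then $|B|-|A|+1=m+1-\alpha-\beta$, so $D(A,B)=0$ unless $\alpha+\beta\le m+1$.

This leaves a set of pairs $(\alpha,\beta)$ that is bounded independently of $k$. For each of them, $D(A,B)$ is a positive multiple of
$$[t^{1-\alpha-\beta}]\ \frac1{1+t}\prod_{j=1}^m\Big(1+\frac{x^j}t\Big)\cdot\frac{\prod_{j=1}^{k-\beta}(1+x^jt)}{\prod_{j=k+1-\alpha}^{2k-1}(1+x^jt)}.$$
As $k\to\infty$, the function displayed here converges to $G_m$ uniformly on $|t|=1/2$. By (10), all these coefficients are positive for large $k$. Lemma 2 and Theorem 6 then show that $\sigma^*$ dominates $\tau^*$. ∎

**Remark 12.**

(i) Total positivity of the transfer matrix, meaning that all its minors are nonnegative, is a stronger condition than dominance. Let $a$ and $b$ be two orderings of the same distinct real numbers, and expand the products $\prod_{l\le j}(z-b_l)$ in the products $\prod_{l\le k}(z-a_l)$. By Galvin and Zhang [12, Theorem 1.8], the resulting matrix is totally positive if and only if, for each $k$, the first entry of $b$ that is at least $a_k$, after deletion of $a_1,\ldots,a_{k-1}$, is $a_k$ itself.

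For distinct probabilities, apply this to the roots $-y_l$, read from the ends of $\sigma$ and $\tau$. It says that $C$ is totally positive exactly when every pair of labels inverted in $\tau$ is also inverted in $\sigma$. This is the weak order. The schedules $(1,3,2)\le(2,3,1)$ are comparable in the middle order but not in the weak order.

(ii) Optimality of threshold rules was used only in (7). For general rank rewards the myopic rule need not be optimal, contrary to the closing remark of [9]. For instance, take three trials of probability $3/4$ and a unit reward for the last or third last success. The myopic rule accepts a success at the first or third trial and earns $21/32$, whereas waiting for the third trial earns $3/4$.

## 4. Applications

In this section $n$ is finite.

### 4.1 Exchanging two trials

The greatest and least elements of the middle order are $(n,\ldots,1)$ and $(1,\ldots,n)$. In every rank game, increasing success probabilities are therefore best and decreasing ones are worst. One might expect that exchanging two trials so as to postpone the likelier one is always safe, as it would be if dominance were the Bruhat order. The correct rule is more restrictive.

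**Proposition 13.** *Let $j<i$, with $j$ preceding $i$ in $\tau$, and let $\sigma$ be obtained by exchanging them. If every label placed between them exceeds $j$, then $\sigma$ dominates $\tau$ at every profile. Otherwise the exchange strictly lowers the last-success value at some profile.*

*Proof.* The first assertion follows from Lemma 4 and Theorem 6. If a label smaller than $j$ lies between the two trials, then $c_j(\sigma)<c_j(\tau)$, and Theorem 7 applies. ∎

For example, let $p=(\frac34,\frac14,\frac18)$. By (7), passing from $(2,1,3)$ to $(3,1,2)$ lowers the probability of winning from $11/16$ to $5/8$.

### 4.2 Odds known up to a common factor

**Proposition 14.** *Suppose that $\sigma$ dominates $\tau$ at $p$. Give the trials a new joint law whose density with respect to the original law is a function $h(N)$. Under the new law, every rank game is still worth at least as much under $\sigma$ as under $\tau$.*

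*Proof.* For each strategy, the expectation of $W$ under the new law equals the expectation of $h(N)W$ under the original law. The latter is again the payoff of a rank game. ∎

The density $h(N)=s^N/\mathbb E\,s^N$, with $s>0$, multiplies all the odds by $s$. Mixtures of these densities describe dependent trials whose odds contain a common unobserved random factor.

### 4.3 Value functions and random schedules

By Theorem 7, every value function $\sigma\mapsto V(\sigma;p,W)$ is nondecreasing in the middle order. Up to taking limits, this is the only constraint on it.

**Theorem 15.** *A real function on the schedules is a pointwise limit of value functions of rank games, with both the profile and the game allowed to vary, if and only if it is nondecreasing in the middle order.*

*Proof.* Necessity follows from Theorem 7. For sufficiency, let $p^K$ be the profile with odds $r_j=K^{-j}$, where $K>1$. Let $\mathcal V$ be the set of functions that are limits, as $K\to\infty$, of $V(\cdot\,;p^K,W_K)$ for some rank games $W_K$.

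The set $\mathcal V$ contains the constants and is closed under multiplication by nonnegative numbers. It is closed under sums, because two games can be played side by side. It is closed under maxima, because the opening action can select which of two games is paid.

Fix $1\le k<i\le n$, and consider the $k$th last-success problem with odds $K^{i-j}$, $1\le j\le n$. By the change of measure in Section 4.2, with $s=K^i$, its value function is that of a rank game at $p^K$. As $K\to\infty$, its success probabilities tend to $(1,\ldots,1,\frac12,0,\ldots,0)$, with $\frac12$ at label $i$. We compute the limiting value after discarding the trials of probability zero.

If $c_i(\sigma)\ge k$, the last $k$ trials are certain successes and the value is $1$. If $c_i(\sigma)<k$, then trial $i$ is among the last $k$. The target is the $k$th last trial if trial $i$ succeeds, and the $(k+1)$th last trial if it fails. The player must decide on the latter before observing trial $i$, so the value is $\frac12$. It follows that $\mathbf 1\{c_i(\cdot)\ge k\}\in\mathcal V$. This is also true for $k=0$.

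Consequently, for each schedule $\pi$, the set $\mathcal V$ contains
$$\mathbf 1\{\pi\le\sigma\}=\max\Big(0,\ 1-n+\sum_{i=1}^n\mathbf 1\{c_i(\sigma)\ge c_i(\pi)\}\Big).$$
A nonnegative nondecreasing function $U$ satisfies $U(\sigma)=\max_\pi U(\pi)\mathbf 1\{\pi\le\sigma\}$, and so belongs to $\mathcal V$. Adding a constant gives the general case. ∎

**Corollary 16.** *Suppose that schedules are drawn at random, independently of the trials, and announced before play.*

*(i) Two random schedules satisfy $\mathbb E\,V(\sigma;p,W)\ge\mathbb E\,V(\tau;p,W)$ for all profiles and rank games if and only if $\sigma$ is stochastically larger than $\tau$ in the middle order.*

*(ii) Under a uniformly random schedule, the values of any two rank games have nonnegative covariance.*

*Proof.* Being stochastically larger means that $\mathbb E\,U(\sigma)\ge\mathbb E\,U(\tau)$ for every nondecreasing $U$, so (i) follows from Theorem 15. Under the uniform law, $c_1,\ldots,c_n$ are independent. Harris's inequality [14] states that coordinatewise nondecreasing functions of independent variables have nonnegative covariance. Together with Theorem 7, this proves (ii). ∎

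Monotonicity under adjacent exchanges alone would not give (ii), since the corresponding correlation inequality fails for the weak order [16].

## References

[1] S. Agrawal, J. Sethuraman and X. Zhang. On optimal ordering in the optimal stopping problem. *Proc. 21st ACM Conference on Economics and Computation*, 2020.

[2] K. Ano. Monotone multiple stopping and last-success problems. arXiv:2610.10237, 2026.

[3] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24 (1953), 265–272.

[4] M. Bouvel, L. Ferrari and B. E. Tenner. Between weak and Bruhat: the middle order on permutations. *Graphs Combin.* 41 (2025).

[5] F. T. Bruss. Sum the odds to one and stop. *Ann. Probab.* 28 (2000), 1384–1391.

[6] F. T. Bruss. Odds-theorem and monotonicity. *Math. Applicanda* 47 (2019), 25–43.

[7] F. T. Bruss and D. Paindaveine. Selecting a sequence of last successes in independent trials. *J. Appl. Probab.* 37 (2000), 389–399.

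[8] A. Cumani. On the canonical representation of homogeneous Markov processes modelling failure-time distributions. *Microelectron. Reliab.* 22 (1982), 583–602.

[9] Z. Derbazi. On a connection between total positivity and Bernoulli stopping problems. arXiv:2411.07103, 2024.

[10] P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.* 18 (1990), 1483–1522.

[11] D. Galvin and A. Pacurar. Total non-negativity of some combinatorial matrices. arXiv:1807.08658.

[12] D. Galvin and Y. Zhang. Totally non-negativity of a family of change-of-basis matrices. arXiv:2208.12375.

[13] D. Gilat. On the best order of observation in optimal stopping problems. *J. Appl. Probab.* 24 (1987), 773–778.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[15] T. P. Hill and A. Hordijk. Selection of order of observation in optimal stopping problems. *J. Appl. Probab.* 22 (1985), 177–184.

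[16] J. R. Johnson, I. Leader and E. Long. Correlation for permutations. *J. Combin. Theory Ser. A* 175 (2020).

[17] T. Matsui and K. Ano. Lower bounds for Bruss' odds problem with multiple stoppings. *Math. Oper. Res.* 41 (2016), 700–714. Numbering as in arXiv:1204.5537.

[18] T. Matsui and K. Ano. Compare the ratio of symmetric polynomials of odds to one and stop. *J. Appl. Probab.* 54 (2017), 12–22.

[19] C. A. O'Cinneide. On non-uniqueness of representations of phase-type distributions. *Stochastic Models* 5 (1989), 247–259.

[20] M. Tamaki. Sum the multiplicative odds to one and stop. *J. Appl. Probab.* 47 (2010), 761–777.
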